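\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{exe}[thm]{Example}
\newtheorem{rmq}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sr}{\mathcal{S}}
\newcommand{\Lr}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\NRM}[1]{\lVert #1\rVert}

\title{A short proof of the random-horizon representation\\ of systems of ergodic BSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
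\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Broux-Quemerais, Kaakai, Matoussi and Sabbagh, which identifies a system of ergodic backward stochastic differential equations (BSDEs) with a system stopped at a return time of the stochastic factor. We follow the largest component of the difference of two solutions. One inequality, integrated under one Brownian change of measure, then determines both the ergodic cost and the solution. The argument uses no auxiliary Markov chain and no well-posedness theorem for BSDEs. It gives uniqueness among all adapted solutions with bounded $Z$, with no moment assumption on the return time. We also prove existence directly, and we show by an example that the bound on $Z$ cannot be omitted.
\end{abstract}

\section*{Introduction}

In this paper, we revisit the reduction of a system of ergodic BSDEs to a finite random horizon. Ergodic BSDEs go back to \cite{FHT09}, and were used in \cite{LZ17} to represent homothetic forward utilities in markets driven by a stochastic factor $V$. When the market switches between finitely many regimes, Hu, Liang and Tang \cite{HLT20} obtain one equation for each regime $i$:
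\[
dY^i_t=\big(\lambda-F^i(V_t,Z^i_t)-G^i(Y_t)\big)dt+(Z^i_t)^\top dW_t,\qquad t\ge0 .
\]
The equations interact through the terms $G^i$ and through an unknown constant $\lambda$, the ergodic cost.

Such a system has no terminal condition on which to base a numerical scheme. However, if $V$ is one-dimensional and recurrent, a Markovian solution $Y=y(V)$ satisfies $Y_\tau=Y_0$ at any time $\tau$ at which $V$ is back at its starting point. Broux-Quemerais, Kaakai, Matoussi and Sabbagh showed that this condition and one normalization characterize the solution. They did so for a single equation in \cite{BQKMS24} and for systems in \cite[Theorem 2.1]{BQKMS26}. The latter theorem justifies their locally additive deep learning scheme, and it is the result we prove here.

For a system, the normalization prescribes only one coordinate of $Y_\tau$, and each equation calls for its own change of measure. The only earlier proof that we know, that of \cite{BQKMS26}, follows \cite{HLT20} in adding a Markov chain, which turns the system into a scalar BSDE with jumps. It applies Girsanov's theorem with jumps for each initial state, and passes to the limit with the recurrence results of \cite{DHT11} and a moment bound of \cite{HL19}. Uniqueness then comes from three separate arguments. The invariant law of the chain sampled at $\tau$ identifies $\lambda$. The constancy of harmonic functions of this sampled chain identifies $Y_\tau$. Pardoux's theorem on BSDEs with random terminal time \cite{Par98}, applied to a truncated system, identifies $(Y,Z)$, provided that $\tau$ has a large enough exponential moment.

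\paragraph{Objective and contributions.}
Our aim is to replace these three arguments by one. Given two solutions with $\lambda\ge\bar\lambda$, we look at each time at the regime where $Y^i-\bar Y^i$ is largest. In that regime the coupling has a sign, so $M=\max_i(Y^i-\bar Y^i)$ is a submartingale after a single change of drift. As $M_\tau=M_0$, the drift of $M$ must vanish. This says at once that $\lambda=\bar\lambda$ and that all the differences $Y^i-\bar Y^i$ are equal, and the normalization makes them zero.

No result on BSDEs is used, either for uniqueness or for existence. We rely on standard stochastic calculus and, for existence, on Schaefer's fixed point theorem. The uniqueness proof of \cite{BQKMS26} compares Markovian solutions with linear growth, bounded differences $Y^i-Y^j$ and bounded $Z$. Ours needs only the bound on $Z$. That bound has to be understood as part of the uniqueness statement of \cite{BQKMS26}, since weighted integrability alone does not give uniqueness (Example \ref{ex:quad}).

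The ingredients are classical. Maximizing over the index is the usual route to comparison for monotone elliptic systems \cite{IK91}. Our argument is a probabilistic counterpart of the strong maximum principle that Ley and Nguyen \cite{LN16} use for ergodic systems on the torus. Linearization by Girsanov's theorem is standard for ergodic BSDEs \cite{FHT09,DHT11}, and the use of $Y_\tau=Y_0$ to determine $\lambda$ is due to \cite{BQKMS24}. For existence we let a discount factor vanish, as in \cite{FHT09,HLT20}. The gradient bound uses the method of Ishii and Lions \cite{IL90}, with ellipticity acting at short distances and dissipativity at long distances, as in \cite{CLN17}.

\medskip
Section \ref{sec:system} sets out the assumptions and the existence result for the ergodic system, whose proof is in Appendix \ref{app:ex}. Section \ref{sec:main} states and proves the theorem. Section \ref{sec:class} examines the class in which uniqueness holds.

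\medskip
\noindent\textbf{Notations:}\\
Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\p)$, with augmented filtration $(\mathcal F_t)_{t\ge0}$. We write $\NRM{\cdot}$ for the Euclidean norm and $\I=\{1,\dots,I\}$, with $I\ge2$. For $\gamma\in\R$ and a stopping time $\tau$, the spaces $\Sr^2(\gamma,\tau)$ and $\M(\gamma,\tau)$ consist of the progressively measurable processes $X$ such that, respectively,
\[
\e\Big[\sup_{t\le\tau}e^{\gamma t}\NRM{X_t}^2\Big]<\infty
\qquad\text{and}\qquad
\e\Big[\int_0^\tau e^{\gamma t}\NRM{X_t}^2dt\Big]<\infty .
\]

\section{Systems of ergodic BSDEs with monotone coupling}\label{sec:system}

The stochastic factor is the real-valued diffusion
\[
dV_t=\mu(V_t)dt+\kappa^\top dW_t,\qquad V_0=v_0\in\R,\quad \kappa\in\R^d .
\]
Its generator is $\Lr u=au''+\mu u'$, where $a=\NRM{\kappa}^2/2$. We study the equations
\begin{equation}\label{eq:sys}
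dY^i_t=\big(\lambda-F^i(V_t,Z^i_t)-G^i(Y_t)\big)dt+(Z^i_t)^\top dW_t,\qquad i\in\I .
\end{equation}
In a solution $(Y,Z,\lambda)$, the process $Y$ is continuous, adapted and $\R^I$-valued, each $Z^i$ is progressively measurable and $\R^d$-valued with locally square integrable paths, and $\lambda\in\R$. We identify processes $Z$ that agree $dt\otimes d\p$-a.e. A solution is \emph{Markovian} if $Y_t=y(V_t)$ and $Z_t=z(V_t)$ for measurable functions $y,z$. The \emph{ergodic system} is \eqref{eq:sys} on $[0,\infty)$.

\subsection{Assumptions}

\begin{ass}\label{ass:V}
The vector $\kappa$ is nonzero, $\mu$ is Lipschitz, and for some $C_\mu>0$,
\[
(\mu(v)-\mu(\bar v))(v-\bar v)\le-C_\mu|v-\bar v|^2,\qquad v,\bar v\in\R .
\]
\end{ass}

\begin{ass}\label{ass:F}
For some $K,C_v,C_z>0$ and all $i\in\I$, $v,\bar v\in\R$, $z,\bar z\in\R^d$, we have $|F^i(v,0)|\le K$ and
\begin{align}
|F^i(v,z)-F^i(\bar v,z)|&\le C_v(1+\NRM{z})|v-\bar v|,\label{eq:Fv}\\
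|F^i(v,z)-F^i(v,\bar z)|&\le C_z(1+\NRM{z}+\NRM{\bar z})\NRM{z-\bar z}.\label{eq:Fz}
\end{align}
\end{ass}

\begin{ass}\label{ass:G}
The coupling is $G^i(y)=\sum_{j\ne i}q^{ij}g(y^j-y^i)$, with $q_{\min}:=\min_{i\ne j}q^{ij}>0$. The function $g:\R\to\R$ is continuous and strictly increasing, $g(0)=0$, and $g(x)-g(-x)\ge x$ for $x\ge0$.
\end{ass}

These assumptions are in force throughout. They are those of \cite[Section 2.1]{BQKMS26}, without the conditions $C_v<C_\mu$ and $g\in C^1$. We read ``increasing'' there in the strict sense; Remark \ref{rmq:mono} treats the other reading. For uniqueness, we need only the following property of the coupling.

\begin{lem}\label{lem:mono}
Let $y,\bar y\in\R^I$, and let $i$ maximize $y^i-\bar y^i$. Then $G^i(y)\le G^i(\bar y)$, with equality only if all coordinates of $y-\bar y$ are equal.
\end{lem}

\begin{proof}
For each $j$ we have $y^j-y^i\le\bar y^j-\bar y^i$. Apply the strictly increasing function $g$, multiply by $q^{ij}>0$, and sum over $j\ne i$.
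\end{proof}

\subsection{Existence of a Markovian solution}

\begin{prop}\label{prop:ex}
Let $i_0\in\I$ and $y_0\in\R$. There exist $\lambda\in\R$ and $y\in C^2(\R;\R^I)$ such that $y^{i_0}(v_0)=y_0$, the derivative $y'$ and the differences $y^i-y^j$ are bounded, and
\begin{equation}\label{eq:ode}
\Lr y^i+F^i\big(\cdot,\kappa(y^i)'\big)+G^i(y)=\lambda\quad\text{on }\R,\qquad i\in\I .
\end{equation}
By It\^o's formula, $Y^i=y^i(V)$, $Z^i=\kappa(y^i)'(V)$ and $\lambda$ then solve the ergodic system.
\end{prop}

Existence for the ergodic system is taken as known in \cite{BQKMS26}, by reference to the arguments of \cite{HLT20}. Since \cite{HLT20} treats $g(x)=e^x-1$ with a normalized $\kappa$, we include a direct proof of the general case in Appendix \ref{app:ex}.

\section{Reduction to a system with random terminal time}\label{sec:main}

Fix $T_0>0$, $i_0\in\I$ and $y_0\in\R$, and set
\[
\tau=\inf\{t>T_0:\ V_t=v_0\}.
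\]

\subsection{The return time under a change of drift}

\begin{lem}\label{lem:Q}
The time $\tau$ is a.s.\ finite. Moreover, let $\beta$ be a bounded, progressively measurable, $\R^d$-valued process that vanishes after $\tau$. Then there is a probability $\Q$ equivalent to $\p$ under which $W^\beta=W-\int_0^\cdot\beta_tdt$ is a Brownian motion and $\e_\Q[\tau]<\infty$.
\end{lem}

\begin{proof}
Let $D$ be the stochastic exponential of $\int\beta^\top dW$, and let $d\Q_n=D_n\,d\p$ for $n>T_0$. By Girsanov's theorem, $W^\beta$ is a $\Q_n$-Brownian motion on $[0,n]$. The sign of $V-v_0$ is constant on $(T_0,\tau)$. Hence, on $[T_0,\tau\wedge n]$, the distance $R=|V-v_0|$ is an It\^o process with $d\langle R\rangle_t=2a\,dt$, and its drift under $\Q_n$ is at most $b(R)$, where
\[
b(r)=|\mu(v_0)|+\NRM{\kappa}\NRM{\beta}_\infty-C_\mu r .
\]
We use the classical expression for a mean hitting time: define $h$ on $[0,\infty)$ by
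\[
h(0)=0,\qquad h'(r)=\frac1a\int_0^\infty\exp\Big(\frac1a\int_r^{r+s}b(x)dx\Big)ds .
\]
Then $ah''+bh'=-1$, and $0<h'\le h'(0)<\infty$ because $b$ decreases to $-\infty$. It\^o's formula gives $0\le\e_{\Q_n}[h(R_{\tau\wedge n})]\le\e_{\Q_n}[h(R_{T_0})]-\e_{\Q_n}[\tau\wedge n-T_0]$. Therefore
\[
\e_{\Q_n}[\tau\wedge n]\le C:=T_0+h'(0)\,\e[D_{T_0}R_{T_0}],
\]
and $C<\infty$ since $D_{T_0}$ and $R_{T_0}$ are square integrable.

For $\beta=0$ this shows that $\tau<\infty$ a.s. For general $\beta$ we thus have $D_\infty=D_\tau>0$, and $\e[D_\tau]\ge\Q_n(\tau\le n)\ge1-C/n$ for every $n$. So $\e[D_\tau]=1$ and the martingale $D$ is uniformly integrable. The probability $d\Q=D_\tau\,d\p$ agrees with $\Q_n$ on $\mathcal F_n$ for each $n$. Thus $W^\beta$ is a $\Q$-Brownian motion and $\e_\Q[\tau]\le C$.
\end{proof}

\subsection{Existence and uniqueness on the random horizon}

The random-horizon problem of \cite{BQKMS26} is to find $(Y,Z,\lambda)$ such that
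\begin{equation}\label{eq:rand}
\text{\eqref{eq:sys} holds on }[0,\tau],\qquad Y_\tau=Y_0,\qquad Y^{i_0}_\tau=y_0 .
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:V}--\ref{ass:G} hold.
\begin{enumerate}[(i)]
\item Problem \eqref{eq:rand} has exactly one solution $(Y,Z,\lambda)$ with $Z$ bounded. This solution is Markovian, with $y$ Lipschitz and with $z$ and all the $y^i-y^j$ bounded.
\item It coincides on $[0,\tau]$ with every Markovian solution of the ergodic system such that $z$ is bounded and $y^{i_0}(v_0)=y_0$.
\item If $\e[e^{\Gamma\tau}]<\infty$ for some $\Gamma>0$, then $Y\in\Sr^2(\gamma,\tau)$ and $Z\in\M(\gamma,\tau)$ for all $\gamma<\Gamma$.
\end{enumerate}
\end{thm}

\begin{rmq}\label{rmq:compare}
To compare with \cite[Theorem 2.1]{BQKMS26}, suppose that $C_v<C_\mu$ and put
\[
Z_{\max}=\frac{\NRM{\kappa}C_v}{C_\mu-C_v},\qquad
C_Y=\frac1{q_{\min}}\Big(K+\frac{C_vC_\mu C_z}{(C_\mu-C_v)^2}\Big),\qquad
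K_z=C_z(1+2Z_{\max}).
\]
Let $K_G$ be the Lipschitz constant of $\max_iG^i$ on $\{\max_{i,j}|y^i-y^j|\le C_Y\}$. There, all conclusions require an exponential moment of order $\Gamma>2K_G+K_z^2$. Uniqueness and the identification (ii) are proved there for Markovian solutions with $y$ of at most linear growth, $\NRM{z^i}\le Z_{\max}$ and $|y^i-y^j|\le C_Y$. Every such solution falls under (i), so Theorem \ref{thm:main} contains these results.
\end{rmq}

\begin{proof}
\textbf{Existence -} Since $V_\tau=V_0$, every Markovian solution of the ergodic system with $y^{i_0}(v_0)=y_0$ solves \eqref{eq:rand}. Proposition \ref{prop:ex} therefore provides a solution with the properties listed in (i), and (ii) will follow from uniqueness.

\medskip\noindent
\textbf{Uniqueness -} Let $(Y,Z,\lambda)$ and $(\bar Y,\bar Z,\bar\lambda)$ solve \eqref{eq:rand} with $Z$ and $\bar Z$ bounded, labelled so that $\Delta\lambda=\lambda-\bar\lambda\ge0$. Write $\Delta Y=Y-\bar Y$ and $\Delta Z=Z-\bar Z$. For $t\le\tau$, let $M_t=\max_i\Delta Y^i_t$, and let $\iota_t$ be the smallest index at which the maximum is attained. Define
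\[
\zeta_t=\Delta Z^{\iota_t}_t,\qquad
c_t=G^{\iota_t}(\bar Y_t)-G^{\iota_t}(Y_t),\qquad
\beta_t=\frac{F^{\iota_t}(V_t,Z^{\iota_t}_t)-F^{\iota_t}(V_t,\bar Z^{\iota_t}_t)}{\NRM{\zeta_t}^2}\,\zeta_t,
\]
with $\beta_t=0$ if $\zeta_t=0$ or $t>\tau$. These processes are progressively measurable. We have $c\ge0$ by Lemma \ref{lem:mono}, and $\beta$ is bounded by \eqref{eq:Fz}. Take $\Q$ and $W^\beta$ from Lemma \ref{lem:Q}. Since $\zeta$ is bounded and $\e_\Q[\tau]<\infty$, the process
\[
N_t=\int_0^{t\wedge\tau}\zeta_s^\top dW^\beta_s
\]
is a $\Q$-martingale bounded in $L^2(\Q)$. By \eqref{eq:sys},
\begin{equation}\label{eq:lead}
\sum_{i\in\I}\ind_{\{\iota_t=i\}}\,d\Delta Y^i_t=(\Delta\lambda+c_t)dt+dN_t .
\end{equation}

For continuous semimartingales $X$ and $X'$, Tanaka's formula for $(X'-X)^+$ reads
\[
d(X\vee X')=\ind_{\{X\ge X'\}}dX+\ind_{\{X<X'\}}dX'+dL,\qquad L\text{ nondecreasing}.
\]
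Apply it to $X=\max_{i<k}\Delta Y^i$ and $X'=\Delta Y^k$ for $k=2,\dots,I$. It follows that $dM$ equals the left side of \eqref{eq:lead} plus the differential of a nondecreasing process. As $\Delta Y_\tau=\Delta Y_0$, we obtain
\begin{equation}\label{eq:key}
0=M_\tau-M_0\ \ge\ \int_0^\tau(\Delta\lambda+c_t)dt+N_\tau .
\end{equation}

Take the $\Q$-expectation. We have $\e_\Q[N_\tau]=0$ and $\tau\ge T_0>0$, while $\Delta\lambda$ and $c$ are nonnegative. Hence $\Delta\lambda=0$, and $c=0$ holds $dt\otimes d\p$-a.e.\ on $[0,\tau]$. By the equality case of Lemma \ref{lem:mono} and the continuity of paths,
\[
\Delta Y^1=\dots=\Delta Y^I=M\quad\text{on }[0,\tau].
\]
Now \eqref{eq:lead} says that $dM=dN$. So $M$ is a uniformly integrable $\Q$-martingale on $[0,\tau]$, with terminal value $\Delta Y^{i_0}_\tau=0$. Thus $\Delta Y=0$, and taking quadratic variations gives $\Delta Z=0$.

\medskip\noindent
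\textbf{Integrability -} It suffices to treat $0\le\gamma<\Gamma$. Since $Z$ and the $Y^i-Y^j$ are bounded, so is the drift in \eqref{eq:sys}. By the Burkholder--Davis--Gundy inequality, $Y^*=\sup_{t\le\tau}\NRM{Y_t}$ satisfies $\e[(Y^*)^p]\le C_p(1+\e[\tau^p])<\infty$ for all $p\ge1$. H\"older's inequality then gives $\e[e^{\gamma\tau}(\tau+(Y^*)^2)]<\infty$, which proves (iii).
\end{proof}

\section{The class of uniqueness}\label{sec:class}

The first assertion of \cite[Theorem 2.1]{BQKMS26} mentions only the spaces $\Sr^2(\gamma,\tau)$ and $\M(\gamma,\tau)$, although its proof uses the bounds recalled in Remark \ref{rmq:compare}. We show that these spaces alone do not give uniqueness for quadratic generators, and that they do for Lipschitz generators. On the infinite horizon, uniqueness is already known to fail without a growth condition; see \cite{HLT20} and \cite[Remark 1.1]{BQKMS26}.

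\begin{exe}\label{ex:quad}
Take $d=1$, $\kappa=1$, $v_0=y_0=0$ and $\mu(v)=-mv$ with $m=10$. Let $I=2$, $q^{12}=q^{21}=1$, $g(x)=x/2$ and $F^i(v,z)=z^2/2$. By It\^o's formula, \eqref{eq:rand} has the two Markovian solutions
\[
(Y^i,Z^i,\lambda)=(0,0,0)\qquad\text{and}\qquad(Y^i,Z^i,\lambda)=(mV^2,\,2mV,\,m).
\]
The process $e^{mt}V_t$ is a Brownian motion run with the clock $\sigma(t)=(e^{2mt}-1)/(2m)$. By the arcsine law for the zeros of Brownian motion,
\[
\p(\tau>t)=\frac2\pi\arcsin\sqrt{\sigma(T_0)/\sigma(t)}=O(e^{-mt}),\qquad t>T_0 .
\]
So $\tau$ has an exponential moment of order $\Gamma=9$. With $K=C_v=C_z=1$ and $C_\mu=10$, we get $K_z=11/9$ and $K_G\le1$, whence $\Gamma>2K_G+K_z^2$. Finally, $V_t=W_t-m\int_0^te^{-m(t-s)}W_sds$, so $\sup_{t\le\tau}|V_t|\le2\sup_{t\le\tau}|W_t|$ has moments of all orders. By H\"older's inequality, both solutions lie in $\Sr^2(\gamma,\tau)\times\M(\gamma,\tau)$ for every $\gamma<\Gamma$.
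\end{exe}

The next result applies in particular to the truncated generator of \cite{BQKMS26}, in which $z$ is projected on the ball of radius $Z_{\max}$. In that case one can take $\ell=K_z$.

\begin{prop}
If every $F^i$ is $\ell$-Lipschitz in $z$ and $\gamma>\ell^2$, then \eqref{eq:rand} has at most one solution with $Z\in\M(\gamma,\tau)$.
\end{prop}

\begin{proof}
In the uniqueness proof, the bounds on $Z$ and $\bar Z$ served only to make $\beta$ bounded and $N$ a uniformly integrable $\Q$-martingale. Here $\NRM{\beta}\le\ell$, so the density in Lemma \ref{lem:Q} satisfies $\e[D_n^2]\le e^{\ell^2n}$. Cut time into the intervals $[n,n+1]$ and use the Cauchy--Schwarz inequality on each:
\[
\e_\Q\big[\langle N\rangle_\tau^{1/2}\big]
\le\sum_{n\ge0}e^{\ell^2(n+1)/2}\,e^{-\gamma n/2}\,
\Big(\e\int_0^\tau e^{\gamma t}\NRM{\zeta_t}^2dt\Big)^{1/2}<\infty .
\]
The Burkholder--Davis--Gundy inequality now gives $\e_\Q[\sup_t|N_t|]<\infty$.
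\end{proof}

\begin{rmq}\label{rmq:mono}
Theorem \ref{thm:main} remains true for a nondecreasing $g$, provided that $x\mapsto g(x)-g(-x)$ is strictly increasing. Existence does not use strictness. Inequality \eqref{eq:key} still gives $\Delta\lambda=0$, so it gives $c=0$ for both orderings of the two solutions. Let $i$ and $j$ be the first maximizer and the first minimizer of $\Delta Y_t$, and put $x=Y^j_t-Y^i_t$ and $\bar x=\bar Y^j_t-\bar Y^i_t$. Almost everywhere we get $g(x)=g(\bar x)$ and $g(-x)=g(-\bar x)$, hence $x=\bar x$. All coordinates of $\Delta Y$ are thus equal, and the proof ends as before.

This proviso is needed. Take $I=2$, $q^{12}=q^{21}=1$ and $F^1=-F^2=K$. A normalized constant vector $Y$ with $Y^1-Y^2=x$ yields a solution of \eqref{eq:rand} whenever $g(x)-g(-x)=2K$.
\end{rmq}

\appendix
\section{Proof of Proposition \ref{prop:ex}}\label{app:ex}

\begin{proof}
For an integer $n>|v_0|$ and $s\in[0,1]$, consider solutions $u\in C^2([-n,n];\R^I)$ of
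\begin{equation}\label{eq:disc}
\frac{u^i}{n}=\Lr u^i+s\Big(F^i\big(\cdot,\kappa(u^i)'\big)+G^i(u)\Big),\qquad (u^i)'(\pm n)=0,\qquad i\in\I .
\end{equation}
A $C^2$ function $f$ with $f'(\pm n)=0$ satisfies $f'=0$ and $\Lr f\le0$ at each of its maximum points in $[-n,n]$, endpoints included. Also, by Assumption \ref{ass:F},
\[
|F^i(v,\kappa p)|\le B(P):=K+C_z(1+\NRM{\kappa}P)\NRM{\kappa}P\qquad\text{whenever }|p|\le P .
\]

\noindent
\textbf{Bound on $u$ -} At a maximum of $u^i(v)$ over $(i,v)$ we have $G^i(u(v))\le0$, so \eqref{eq:disc} gives $u^i(v)\le nK$. A minimum is treated in the same way. Hence $|u^i|\le nK$ for all $i$.

\medskip\noindent
\textbf{Bound on $u'$ -} Put $r_0=2B(2)/C_\mu$ and $A=C_v(1+2\NRM{\kappa})r_0/(2a)$. Define the increasing concave function $\phi$ by $\phi(0)=0$ and $\phi'(r)=1+e^{A(r_0-r)}$. If $r=|v-w|$ and $|p|=\phi'(r)$, then
\begin{equation}\label{eq:phi}
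|F^i(v,\kappa p)-F^i(w,\kappa p)|\le C_\mu r\phi'(r)-2a\phi''(r).
\end{equation}
Indeed, for $r\ge r_0$ we have $1\le|p|\le2$, and the left side is at most $2B(2)\le C_\mu r\phi'(r)$. For $r\le r_0$, \eqref{eq:Fv} bounds it by $C_v(1+2\NRM{\kappa})e^{A(r_0-r)}r_0=-2a\phi''(r)$.

Suppose that $u^i(v)-u^i(w)-\phi(|v-w|)$ has a positive maximum over $\I\times[-n,n]^2$, attained at $(i,v,w)$. Then $r=|v-w|>0$. Neither $v$ nor $w$ is an endpoint: moving an endpoint inwards would lower $\phi$ to first order and leave $u^i$ unchanged to first order. The conditions for an interior maximum give
\[
(u^i)'(v)=(u^i)'(w)=p:=\operatorname{sgn}(v-w)\phi'(r),\qquad (u^i)''(v)-(u^i)''(w)\le2\phi''(r).
\]
Moreover, $(\mu(v)-\mu(w))p\le-C_\mu r\phi'(r)$, and $G^i(u(v))\le G^i(u(w))$ by Lemma \ref{lem:mono}. Subtract \eqref{eq:disc} at $w$ from \eqref{eq:disc} at $v$:
\[
0<\frac{u^i(v)-u^i(w)}{n}\le2a\phi''(r)-C_\mu r\phi'(r)+|F^i(v,\kappa p)-F^i(w,\kappa p)| .
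\]
This contradicts \eqref{eq:phi}. Hence $|(u^i)'|\le P:=\phi'(0)$ for all $i$, uniformly in $n$ and $s$.

\medskip\noindent
\textbf{Solvability -} We use Schaefer's theorem \cite[Theorem 11.3]{GT01}: a continuous map $\Phi$ of a Banach space into itself, sending bounded sets to relatively compact sets, has a fixed point if the solutions of $u=s\Phi(u)$, $s\in[0,1]$, form a bounded set.

For continuous $f$, the scalar linear problem $u/n-\Lr u=f$, $u'(\pm n)=0$, has at most one solution, by the observation on maximum points. As a linear two-point boundary value problem, it therefore has exactly one, and the solution operator $S:C\to C^2$ is bounded. By the Arzel\`a--Ascoli theorem, the map
\[
\Phi(u)^i=S\big[F^i(\cdot,\kappa(u^i)')+G^i(u)\big]
\]
is continuous and compact on $C^1([-n,n];\R^I)$. The equation $u=s\Phi(u)$ is \eqref{eq:disc}, whose solutions we have just bounded in $C^1$. So \eqref{eq:disc} has a solution $u_n$ for $s=1$.

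\medskip\noindent
\textbf{Bound on the differences -} Let $\delta\ge0$ be the maximum of $u_n^i(v)-u_n^j(v)$ over $v$ and $i\ne j$, attained at $(i,j,v)$. At $v$, the coordinate $u_n^i$ is the largest and $u_n^j$ is the smallest. Hence $G^i(u_n(v))\le q_{\min}g(-\delta)$ and $G^j(u_n(v))\ge q_{\min}g(\delta)$. Since $\Lr(u_n^i-u_n^j)(v)\le0$, the difference of the equations for $i$ and $j$ yields
\begin{equation}\label{eq:diff}
\delta\le g(\delta)-g(-\delta)\le 2B(P)/q_{\min}.
\end{equation}

\noindent
\textbf{Passage to the limit -} Set $y^i_n=u^i_n-u_n^{i_0}(v_0)+y_0$ and $\lambda_n=u_n^{i_0}(v_0)/n\in[-K,K]$. Then
\[
\Lr y_n^i+F^i\big(\cdot,\kappa(y_n^i)'\big)+G^i(y_n)=\lambda_n+\frac{y_n^i-y_0}{n}.
\]
On each compact interval, $y_n$ and $y_n'$ are bounded uniformly in $n$, and by this equation so is $y_n''$. Along a subsequence, $\lambda_n\to\lambda$ and $y_n\to y$ in $C^1$ on compact intervals. By the equation again, the convergence holds in $C^2$. The limit solves \eqref{eq:ode}, satisfies $y^{i_0}(v_0)=y_0$, and inherits the bounds on the derivative and on the differences.
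\end{proof}

\begin{rmq}
The values $Z_{\max}$ and $C_Y$ play no role in Theorem \ref{thm:main}, but the proof recovers them in the setting of \cite{HLT20}. If $\NRM{\kappa}\le1$ and $C_v<C_\mu$, the linear function $\phi(r)=C_vr/(C_\mu-C_v)$ satisfies \eqref{eq:phi}, which gives $\NRM{z^i}\le Z_{\max}$. If also $g(x)-g(-x)\ge2x$ for $x\ge0$, as for $g(x)=e^x-1$ and $g(x)=x$, then \eqref{eq:diff} gives $|y^i-y^j|\le C_Y$. For other $g$ the value $C_Y$ can be too small. With $g(x)=x/2$, the constant solution in Remark \ref{rmq:mono} has $y^1-y^2=2K$, which exceeds $C_Y$ when $C_v$ is small.
\end{rmq}

\end{document}
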